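# The Asymptotic Fuel Price of Holding a Rendezvous Point Without Prediction in the Clohessy-Wiltshire Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaser satellite that has reached its rendezvous point must keep spending fuel to stay there. Feedback optimization is attractive for this task because it needs no forecasts and little computation. We determine how much fuel is lost by giving up forecasts, for the Clohessy-Wiltshire equations with bounded unknown forces and bounded measurement errors. The benchmark is a plan that knows all future forces, stays within distance $r$ of an equilibrium, and uses fuel at average rate at most $\mu$. A deterministic causal controller with position measurement error at most $D$ must stay within distance $R$. We prove that if $D+r>0$, $\mu\to0$, and $(D+r)\ln(1/\mu)/R\to\kappa$, then the least worst-case fuel rate, divided by $\mu$, tends to
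$$2\,\frac{e^{\kappa}-1}{\kappa}-1 .$$
The ratio thus tends to one when $R$ is large compared with $(D+r)\ln(1/\mu)$, and it diverges for fixed $R$. The limit is approached by a finite-dimensional hybrid feedback optimization controller with bounded thrust. This controller uses an exact model and a periodic clock, and it can be designed for any fixed computation delay. The matching lower bound allows unlimited computation and thrust.

## 1. Introduction

Satellites that perform rendezvous and proximity operations have imperfect sensors and slow processors, and they are subject to forces that are hard to forecast. For these reasons, Chuy, Hale, Sivaramakrishnan, Phillips, and Sanfelice [1] proposed controlling them with feedback optimization [2] instead of predictive planning. They stabilize the Clohessy-Wiltshire (CW) equations with linear feedback, place gradient descent in an outer loop, and bound the resulting rendezvous error. Their work builds on the hybrid model in [3].

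That analysis does not address fuel, which is a principal reason for using prediction. A linear stabilizer responds to persistent sensor errors with persistent thrust, even when no force acts on the satellite. This paper asks how close any feedback law can come to the fuel use of a planner with perfect foresight.

The answer is governed by along-track drift. Let $E=D+r$ be the sum of the sensor error and the planner's tolerance. A controller can confirm a change in drift rate only after the change has caused a displacement of up to $2E$. If the drift keeps accelerating, then these displacements accumulate. To contain them, the controller must command more drift than it has confirmed, and it must later pay to remove the excess. We show that the least sufficient over-command factor is $(e^\kappa-1)/\kappa$, where $\kappa$ is the limit of $E\ln(1/\mu)/R$. The resulting fuel ratio is
$$\rho^*(\kappa):=2\,\frac{e^\kappa-1}{\kappa}-1=1+\kappa+\frac{\kappa^2}{3}+\cdots. \tag{1}$$
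The four oscillatory states use the same thrusters, but they add nothing to this ratio.

For the CW model with bounded forces, bounded measurement errors, and $E>0$, our contributions are as follows.

- We design a drift regulator with finite memory, and we bound its error and its effort (Lemma 2).
- We combine it with one proximal optimization step per update. For every $\rho>\rho^*(\kappa)$ and all large $R$, the resulting controller stays within distance $R$. It uses at most $\rho$ times the planner's fuel, plus a constant and a term whose rate is $O(e^{-\kappa R/E})$ (Theorem 1).
- We prove a matching lower bound for all deterministic causal controllers (Lemma 3, Theorem 2).
- We conclude that (1) is the exact limit of the optimal ratio as $\mu\to0$ (Theorem 3).

Fuel-optimal maneuvers with known data are classical [4, 5]. Linear programming has been used to keep satellites in error boxes [6], and the effect of navigation errors on formation keeping was studied in [7, 8]. The extra energy needed to reach a state in finite time under disturbances was bounded in [9]. The present paper differs by optimizing over all causal controllers and comparing them with a planner that knows the future.

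Comparisons of this kind are the subject of competitive analysis. Constant competitive ratios for a class of control problems with quadratic costs appear in [10], and the optimal ratio for linear-quadratic control was found in [11]. Those results do not cover fuel costs with a hard tolerance. Convex body chasing [12, 13] has a norm cost and hard constraints, and it admits finite ratios, but it charges for changes in position. Here the charge is for changes in velocity, and no finite ratio exists at a fixed tolerance. We know of no earlier determination of the ratio (1).

Several tools are borrowed. The drift test is related to cumulative-sum tests [14] and taut strings [15]. Averaging over shifted geometric grids is a standard device in online bidding [16]. Using a scaled error as a dual variable is the idea behind the drift-plus-penalty method [17], and here that variable is Lawden's primer vector [4].

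Section 2 gives background and Section 3 states the problem. Section 4 develops the drift regulator, and Section 5 assembles the full controller. Section 6 presents the fuel bounds and Section 7 concludes. The longer proofs are in the appendices.

## 2. Preliminaries and Background

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\Pi_\Lambda$ is the Euclidean projection onto $\Lambda$. For a thrust vector $a\in\mathbb R^3$, the fuel norm $|a|$ is either the Euclidean norm or the 1-norm. The results hold for both choices. Fuel use and average fuel rate are
$$J_T(a):=\int_0^T|a(t)|\,dt,\qquad \bar J(a):=\limsup_{T\to\infty}\frac{J_T(a)}{T}.$$
For a sequence, $\nabla\eta_j:=\eta_j-\eta_{j-1}$. Total variation on $[0,T]$ is written $\operatorname{Var}_T$. Signals are zero at negative times.

### 2.2 Clohessy-Wiltshire Equations

We choose the time unit so that one orbit lasts $2\pi$. The rendezvous point is an equilibrium on the target's orbit, and we place it at the origin. The radial, along-track, and cross-track positions $p=(p_1,p_2,p_3)$ obey [18]
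$$\ddot p_1=3p_1+2\dot p_2+a_1,\qquad \ddot p_2=-2\dot p_1+a_2,\qquad \ddot p_3=-p_3+a_3, \tag{2}$$
where $a$ is the applied acceleration. We write (2) as $\dot x=Ax+Ba$ with $x=(p,\dot p)$.

Define the drift coordinate and the oscillation coordinates by
$$\sigma:=\dot p_2+2p_1,\qquad \xi:=e^{\mathrm it}\big(p_1-2\sigma+\mathrm i\dot p_1,\; p_3+\mathrm i\dot p_3\big)\in\mathbb C^2\cong\mathbb R^4 .$$
Differentiation gives
$$\dot\sigma=a_2,\qquad \dot\xi=G(t)a:=e^{\mathrm it}(\mathrm ia_1-2a_2,\;\mathrm ia_3). \tag{3}$$
Note that $G(t+\pi)=-G(t)$ and $\|G(t)a\|\le2|a|$. The impulse response from $a$ to $p_2$ is
$$\Gamma(t)=(2\cos t-2,\;\;4\sin t-3t,\;\;0),\qquad t\ge0. \tag{4}$$

### 2.3 Fuel-Efficient Maneuvers

The following is a finite version of the classical description of minimum fuel as a norm [5].

**Lemma 1 (Maneuver Library).** For each $\epsilon>0$ there are a constant $c$ and a polyhedral norm $N$ on $\mathbb R\times\mathbb R^4$, with $N(-u,\zeta)=N(u,\zeta)$, that have these properties.

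(a) $N(a_2,G(t)a)\le(1+\epsilon)|a|$ for all $t$ and $a$.

(b) On any interval of length $2\pi$, every $(u,\zeta)$ equals $\int(a_2,Ga)\,dt$ for some input with $\int|a|\,dt\le N(u,\zeta)$ and $\sup|a|\le cN(u,\zeta)$.

*Proof.* Let $\mathcal K$ be the convex hull of $\{(a_2,G(t)a):|a|\le1,\ t\in\mathbb R\}$. It is compact, spans $\mathbb R^5$, and is invariant under separate sign changes of $u$ and $\zeta$. Consider the increments produced on $[0,2\pi]$ by bounded inputs of fuel at most one. They form a convex subset of $\mathcal K$ with the same symmetries, and short pulses show that this subset is dense. Choose finitely many of these increments, closed under the symmetries, whose convex hull contains $\mathcal K/(1+\epsilon)$. Let $N$ have this hull as its unit ball. Then (a) holds, and (b) follows by combining the corresponding inputs and using periodicity. ∎

By symmetry and (a), $N(1,0)\le1+\epsilon$. The dual unit ball of $N$ is a polytope with the same symmetries. Hence
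$$N(u,\zeta)=\max_{\lambda\in\Lambda}\big\{\varpi(\lambda)|u|-\lambda^\top\zeta\big\}, \tag{5}$$
where $\Lambda\subset\mathbb R^4$ is a symmetric polytope and $\varpi:\Lambda\to[0,1+\epsilon]$ is concave and piecewise affine. In particular, $\varpi$ is Lipschitz.

## 3. Problem Statement

With thrust $v$, unknown acceleration $f$, and measurement error $d=(d_p,d_v)$, the chaser obeys
$$\dot x=Ax+B(v+f),\qquad y=x+d. \tag{6}$$
Throughout, we fix $V_0,V,W,\bar d>0$ and $D,r\ge0$ with $E:=D+r>0$.

**Assumption 1.** The initial state satisfies $\|x(0)\|\le V_0$. The signal $f$ is measurable with $\|f(t)\|\le W$. The signal $d$ is differentiable with $\|d_p(t)\|\le D$, $\|d_v(t)\|\le V$, and $\|\dot d(t)\|\le\bar d$.

As in [1], the measurement error is bounded and has bounded rate. The bound on $x(0)$ reflects our focus on the period after arrival. We call a triple $(x(0),f,d)$ that satisfies Assumption 1 a *scenario*.

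A *controller* is a deterministic causal law that maps $y$ to a locally integrable $v$ and gives unique closed-loop solutions on every interval $[0,T]$. Let $x^v$ be the response of (2) to $v$ from the zero state. By uniqueness, $v$ on $[0,T]$ is determined by $y-x^v$ on $[0,T]$. A controller is *$R$-safe* if $\|p(t)\|\le R$ for all $t\ge0$ in every scenario.

**Definition 1 (Plans).** A *plan* for $f$ is a locally integrable input $v^*$, together with a solution of $\dot x^*=Ax^*+B(v^*+f)$, such that $\|p^*(t)\|\le r$ and $\|\dot p^*(t)\|\le V$ for all $t\ge 0$.

A plan may depend on the entire future of $f$. One plan is always $v^*=-f$ with $x^*=0$.

**Problem 1.** Determine, for small $\mu$,
$$\mathcal V(R,\mu):=\inf_{R\text{-safe controllers}}\ \sup\ \bar J(v),$$
where the supremum is over scenarios that have a plan with $\bar J(v^*)\le\mu$, and $\inf\emptyset=\infty$. Find a controller that approaches this value using slow onboard computations.

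The case $D=0$ isolates the value of prediction, since the sensor then reports position exactly. The case $r=0$ compares the controller's fuel with the impulse of the disturbance itself.

## 4. Regulation of the Along-Track Drift

We first treat a scalar problem in discrete time. A sequence $\eta_j$ is observed, and it lies within $\delta>0$ of an unknown sequence $g_j$. Both vanish for $j\le0$, and $|\nabla^2\eta_j|\le W_1$. The regulator selects a drift command $\nu_j$, which determines
$$h_{j+1}=h_j+\nu_j,\qquad z_j:=\eta_j-h_j,\qquad h_0=\nu_0=0 .$$
The aim is to keep the error $z$ small while the variation of $\nu$ stays close to that of $\nabla g$.

Fix $\kappa>0$, an integer $M\ge1$, and $\beta\in(0,1]$. Set
$$\gamma:=\frac1M\sum_{i=1}^Me^{\kappa i/M}-1,\qquad U:=W_1+2\delta+1 .$$
Then $1+2\gamma\to\rho^*(\kappa)$ as $M\to\infty$. For $i=1,\dots,M$, let $\ell_i(\phi)$ be the smallest number of the form $e^{\kappa(n+i/M)}$, $n\in\mathbb Z$, that exceeds $\max\{\phi,\sqrt\beta\}$. These are $M$ consecutive points of a geometric grid with ratio $e^{\kappa/M}$. Therefore
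$$\frac1M\sum_{i=1}^M\ell_i(\phi)\le(1+\gamma)\max\{\phi,\sqrt\beta\}. \tag{7}$$

The regulator stores a sign $\varsigma$, a confirmed drift $w$, a margin $\phi\ge0$, and $M$ past indices $s_1,\dots,s_M$ with their observations. We call these indices *pivots*. Initially $\varsigma=1$ and the other variables are zero. When $\varsigma=1$, step $j\ge1$ has two cases.

**Case (i).** If $\nabla\eta_j<w-2\delta$, set $w^+=\nabla\eta_j+2\delta$ and $\phi^+=\min\{U,\phi+\beta\}$. Move every pivot to $j$.

**Case (ii).** Otherwise, set
$$w^+=\max\Big\{w,\ \max_{s\in\{s_1,\dots,s_M,\,j-1\}}\frac{\eta_j-\eta_s-2\delta}{j-s}\Big\},\qquad \phi^+=\min\{U,\ \phi+\beta+\gamma(w^+-w)\}.$$
For each $i$ with $\ell_i(\phi^+)\ne\ell_i(\phi)$, move $s_i$ to $j-1$.

After either case, a **reset** occurs if $z_j<0$. It reverses $\varsigma$, sets $\phi$ to zero, and moves every pivot to $j$. When $\varsigma=-1$, the same rules are applied to $-\eta$, $-w$, and $-z$. With subscript $j$ denoting values at the end of step $j$, the command is
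$$\nu_j=w_j+\varsigma_j\phi_j. \tag{8}$$
Thus, up to the cap $U$, confirmed changes in the direction of the error are over-commanded by the fraction $\gamma$. The excess is removed when the error changes sign.

**Lemma 2 (Drift Regulation).** Under the conditions of this section, there is a constant $c$, depending only on $\kappa,M,\delta,W_1$, such that the following hold for every $\beta\in(0,1]$.

(a) For all $j\ge1$, $\ |z_j|\le(\delta/\kappa)\ln(1/\beta)+c$, $\ |\nabla z_j|\le c$, and $|\nabla\nu_j|\le c$.

(b) For all $n$, $\ \sum_{j=1}^n|\nabla(\nu-w)_j|\le2\gamma\sum_{j=1}^n|\nabla w_j|+2\beta n$.

(c) For all $0\le l\le n$, $\ \sum_{j=l+1}^n|\nabla w_j|\le\sum_{j=l+1}^n|\nabla^2g_j|+16\delta$.

*Proof.* See Appendix A. ∎

## 5. A Hybrid Feedback Optimization Controller

The controller updates its memory at discrete times and plays back a burn between updates. Let $\tau\ge0$ be the time needed to compute an update. The further parameters are the accuracy $\epsilon\in(0,1]$ in Lemma 1, a weight $K\ge1$, and a period $P$. The period is a multiple of $2\pi$ with $P\ge4(\tau+9)/\epsilon$.

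### 5.1 Sampling

Let $t_j=jP$. For a signal $x'$ in $\mathbb R^6$ with along-track position $p_2'$, define
$$m_j[x']:=-\frac{p_2'(t_j)+p_2'(t_j-\pi)}{6P}\quad(j\ge1),\qquad m_j[x']:=0\quad(j\le0).$$
Averaging over samples half an orbit apart removes free oscillations without amplifying the measurement error. The controller records $z_j=m_j[y]$. It also records $\hat\xi_j$, the oscillation coordinates computed from $y(t_j)$.

### 5.2 Jumps

At time $t_j$, $j\ge1$, the controller runs one step of the drift regulator with $\eta_j=z_j+h_j$ and $\delta=E/(3P)$. A valid bound $W_1$ is obtained in Appendix B.1. It then sets $u_j=-\nabla\nu_j$ and computes
$$\zeta_j=\arg\min_{\zeta\in\mathbb R^4}\ \Big\{N(u_j,\zeta)+\frac1{2K}\|\hat\xi_j+\zeta\|^2\Big\}. \tag{9}$$
The objective is the fuel of the next burn plus a penalty on the oscillation it leaves behind. An update therefore consists of $O(M)$ scalar operations and a convex program of fixed size.

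### 5.3 Flows

Let $a^j$ be the input from Lemma 1(b) that realizes $(u_j,\zeta_j)$ on $I_j=[t_j+\tau,\ t_j+\tau+2\pi]$. The thrust on $[t_j,t_{j+1})$ is $a^j$ plus a small along-track trim. The trim equals $b_j/(2\pi)$ on $I_j$ and $-b_j/(2\pi)$ on $I_j+P/2$, where
$$b_j=-\frac2P\int_{I_j}\Big[\tfrac23a^j_1(t)-\big(t-t_j+\tfrac\pi2\big)a^j_2(t)\Big]dt .$$
All thrust ends by $t_{j+1}-\pi$. The trim leaves $\sigma$ and $\xi$ unchanged overall, and its fuel is $2|b_j|\le\epsilon N(u_j,\zeta_j)$.

By (4),
$$-\tfrac16\big(\Gamma(t)+\Gamma(t-\pi)\big)=\big(\tfrac23,\ t-\tfrac\pi2,\ 0\big)\qquad(t\ge\pi). \tag{10}$$
Hence for $k>j$, the input $a^j$ contributes $(k-j)u_j-b_j/2$ to $m_k[x^v]$, and the trim contributes $b_j/2$. Summing over $j$, and using (3), we obtain
$$m_k[x^v]=-h_k,\qquad \int_{t_j}^{t_{j+1}}Gv\,dt=\zeta_j,\qquad \int_{t_j}^{t_{j+1}}|v|\,dt\le(1+\epsilon)N(u_j,\zeta_j). \tag{11}$$

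## 6. Fuel Analysis

### 6.1 Performance of the Controller

**Theorem 1 (Achievable Fuel Use).** Consider (6) under Assumption 1 with $E>0$. Let $\kappa>0$, $\rho>\rho^*(\kappa)$, and $\tau\ge0$. There are parameters $\epsilon,M,P,K$ and constants $C,R_0$ with the following property. For each $R\ge R_0$ there is a $\beta$ for which the controller of Section 5 is $R$-safe, satisfies $|v(t)|\le C$, and obeys
$$J_T(v)\le\rho\,J_T(v^*)+Ce^{-\kappa R/E}\,T+C \tag{12}$$
for every scenario, every plan, and every $T\ge0$.

*Proof.* See Appendix B.1. ∎

The controller does not need to know the plan or its fuel rate. For a mission of length $T\ge1$, the tolerance $R=R_0+(E/\kappa)\ln T$ makes both additive terms in (12) bounded independently of $T$.

### 6.2 A Lower Bound for All Controllers

The lower bound also rests on a scalar problem. Call a continuous, piecewise smooth function *$\alpha$-gentle* if it vanishes for $t\le0$ and its slope has variation at most $\alpha$ on every interval of unit length.

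**Lemma 3 (Accelerating Drift).** Let $\kappa,E',\alpha>0$ and $\epsilon\in(0,1)$. There is $c>0$ with the following property. Let $Q\ge1$ and $0<\mu'\le cQ^{-1}e^{-\kappa Q/E'}$. Suppose that a causal map assigns to each $\alpha$-gentle $\eta$ a $C^1$ function $h$ with $|h-\eta|\le Q$. Then there are $\alpha$-gentle $\eta$ and $g$ with $|\eta-g|\le E'$, $|\dot\eta-\dot g|\le\alpha$, and
$$\limsup_{T\to\infty}\frac{\operatorname{Var}_T\dot g}{T}\le\mu',\qquad \liminf_{T\to\infty}\frac{\operatorname{Var}_T\dot h}{T}\ge\frac{\rho^*(\kappa)-2\epsilon}{1+\epsilon}\,\mu' .$$

*Proof.* See Appendix B.2. ∎

**Theorem 2 (Necessary Fuel Use).** Consider (6) under Assumption 1 with $E>0$. Let $\kappa>0$ and $\rho<\rho^*(\kappa)$. There is $R_0$ such that
$$\mathcal V(R,\mu)\ge\rho\mu\qquad\text{whenever } R\ge R_0\text{ and }0<\mu\le e^{-\kappa R/E}.$$

*Proof.* See Appendix B.3. ∎

This bound covers controllers that measure continuously, know $\mu$, and have no limits on thrust or computation. In particular, it covers deterministic model-predictive controllers whose forecasts are formed from past measurements.

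### 6.3 The Exact Limit

Set $\rho^*(0)=1$ and $\rho^*(\infty)=\infty$.

**Theorem 3 (Fuel Price of Not Predicting).** Consider (6) under Assumption 1 with $D+r>0$. If $\mu\to0$ and $R=R(\mu)$ satisfies $(D+r)\ln(1/\mu)/R\to\kappa\in[0,\infty]$, then
$$\frac{\mathcal V(R,\mu)}{\mu}\longrightarrow\rho^*(\kappa).$$

*Proof.* Suppose $\kappa<\infty$, so that $R\to\infty$. For any $\kappa'>\kappa$ we have $e^{-\kappa'R/E}/\mu\to0$. Theorem 1 then gives $\limsup\mathcal V/\mu\le\rho^*(\kappa')$. Let $\kappa'\downarrow\kappa$.

Suppose $\kappa>0$, and take $0<\kappa'<\kappa$. Eventually $R\le R':=E\ln(1/\mu)/\kappa'$. Since $\mathcal V$ is nonincreasing in $R$, Theorem 2 at $R'$ gives $\liminf\mathcal V/\mu\ge\rho^*(\kappa')$. Let $\kappa'\uparrow\kappa$.

For the lower bound when $\kappa=0$, take $x(0)=0$, $d=0$, and $f=(0,\mu,0)$. The plan $v^*=-f$ has rate $\mu$. Safety gives $\int_T^{T+1}\sigma\,dt\le4R$, while (3) gives $\sigma(t)\ge\mu t-J_t(v)$. Hence $\bar J(v)\ge\mu$. ∎

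Some values of the limit are shown below.

| $\kappa$ | 0.01 | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| $\rho^*(\kappa)$ | 1.010 | 1.103 | 1.595 | 2.437 | 5.389 |

The limit does not depend on the peak force, the velocity measurement error, the rate bound $\bar d$, or the computation delay. These quantities affect the constants in Theorems 1 and 2, which we have not optimized. The table therefore gives limiting values, and it is not a guarantee for a particular finite $R$.

## 7. Conclusion

We determined the limiting ratio between the fuel needed to hold a rendezvous point by deterministic feedback and the fuel needed with perfect foresight, for the CW equations with bounded disturbances. The ratio depends on the single quantity $(D+r)\ln(1/\mu)/R$, and a finite-dimensional hybrid feedback optimization controller approaches it. The construction uses an exact linear model and a periodic clock. Extensions to uncertain models, irregular clocks, and elliptic target orbits remain open.

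## Appendix A. Section 4 Proofs

### A.1 Proof of Lemma 2

An *episode* is a maximal interval of indices on which $\varsigma_j$ is constant. By symmetry, we describe episodes with $\varsigma=1$. In such an episode $z_j\ge0$, the margin is nondecreasing, and after step $j$ every pivot $s$ satisfies
$$\eta_j-\eta_s\le2\delta+(j-s)w_j. \tag{13}$$

We first show that
$$|\nabla\eta_j-w_j|\le2\delta\qquad\text{for all }j. \tag{14}$$
In Case (i) this is immediate. In Case (ii), the test with $s=j-1$ gives $w_j\ge\nabla\eta_j-2\delta$. The reverse bound is clear if $w$ is unchanged or is raised by that test. If $w$ is raised by a pivot $s<j-1$, then (13) at step $j-1$ gives
$$(j-s)w_j=\eta_j-\eta_s-2\delta\le\nabla\eta_j+(j-1-s)w_{j-1}.$$
Since $w_{j-1}\le w_j$, this implies $w_j\le\nabla\eta_j$.

**Part (a).** We have $\nabla z_j=\nabla\eta_j-w_{j-1}-\varsigma_{j-1}\phi_{j-1}$, and (14) gives $|\nabla\eta_j-w_{j-1}|<U$. Thus $|\nabla z_j|\le2U$. Similarly, $|\nabla\nu_j|\le W_1+4\delta+U$.

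Let an episode with $\varsigma=1$ begin at $j_0$. Then $z_{j_0}\le2U$ and $\phi_{j_0}=0$. Once $\phi$ reaches $U$, the error decreases. It therefore suffices to bound $z_j$ at indices $j$ of the episode with $\phi_j<U$.

Fix $i$. Remove the Case (i) steps from $(j_0,j]$, and divide the remaining steps into maximal intervals $(s,s']$ on which $\ell_i(\phi_k)$ is constant. After step $s'$, the pivot $s_i$ equals $s$. For $k\in(s,s']$ the cap is inactive, so
$$\gamma(w_{s'}-w_k)\le\phi_{s'}-\phi_k\le\ell_i(\phi_k)-\phi_k .$$
By (13),
$$\sum_{k=s+1}^{s'}(\nabla\eta_k-w_k)\le2\delta+\frac1\gamma\sum_{k=s+1}^{s'}\big(\ell_i(\phi_k)-\phi_k\big).$$
Each Case (i) step creates at most one extra interval. It also has $\nabla\eta_k-w_k=-2\delta$, which cancels the extra term $2\delta$. The value of $\ell_i$ changes at most $1+\kappa^{-1}\ln(U/\sqrt\beta)$ times. Hence
$$\sum_{k=j_0+1}^{j}(\nabla\eta_k-w_k)\le2\delta\Big(2+\frac1\kappa\ln\frac U{\sqrt\beta}\Big)+\frac1\gamma\sum_{k=j_0+1}^{j}\big(\ell_i(\phi_k)-\phi_k\big).$$

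Now average over $i$ and use (7). In the last term, a step with $\phi_k\ge\sqrt\beta$ contributes at most $\phi_k$. Since $\phi_k\ge(k-j_0)\beta$, there are at most $\beta^{-1/2}$ other steps, and together they contribute at most $(1+\gamma)/\gamma$. Thus
$$\sum_{k=j_0+1}^j(\nabla\eta_k-\nu_k)\le\frac\delta\kappa\ln\frac1\beta+c .$$
Finally, $z_j-z_{j_0}$ equals the left side plus $\nu_j-\nu_{j_0}$, and $\nu_j-\nu_{j_0}\le U/\gamma+U$.

**Part (b).** At each step the margin rises by at most $\beta+\gamma|\nabla w_j|$. It falls only at resets, where it becomes zero, and $\varsigma$ changes only then. The variation of $\varsigma\phi$ is therefore at most twice the sum of the rises.

**Part (c).** By (14), $|\nabla g_j-w_j|\le4\delta$.

Suppose that $w$ increases at step $j$. Then $(j-s)w_j=\eta_j-\eta_s-2\delta\le g_j-g_s$ for some $s<j$. The pivot rules ensure that $w$ does not decrease at any step in $(s,j]$. So there is an index $k\le j$, which we call a *witness*, such that $\nabla g_k\ge w_j$ and $w$ does not decrease at any step in $[k,j]$. The symmetric statement holds for decreases.

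Fix a level $\omega$ that is not a value of $w$ or $\nabla g$. Suppose that $w$ crosses it at steps $j_1<\dots<j_b$ in $(l,n]$, with witnesses $k_1,\dots,k_b$. Crossings alternate in direction, so $j_{i-1}<k_i\le j_i$ for $i\ge2$. The values $\nabla g_{k_i}$ lie on alternating sides of $\omega$. Thus $\nabla g$ crosses $\omega$ at least $b-2$ times in $(l,n]$.

Now suppose also that $|\omega-w_l|>4\delta$, say $w_l<\omega$. Then $\nabla g_l<\omega$. Moreover $k_1>l$, since otherwise
$$\nabla g_{k_1}\le w_{k_1}+4\delta\le w_l+4\delta<\omega .$$
In this case $\nabla g$ crosses $\omega$ at least $b$ times. Total variation is the integral over $\omega$ of the number of crossings, and the exceptional levels have measure $8\delta$. This proves (c). ∎

## Appendix B. Section 6 Proofs

### B.1 Proof of Theorem 1

The proof has four steps:

1. Verify the hypotheses of Lemma 2.
2. Bound the thrust.
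3. Establish safety.
4. Compare the fuel with that of the plan.

Choose $\epsilon$ and $M$ so that $(1+\epsilon)^3(1+2\gamma)<\rho$. Constants denoted $c$ may depend on the problem data and on $\kappa,\tau,\epsilon,M,P$, but not on $K$ or $\beta$. Constants denoted $C$ may also depend on $K$.

**Step 1.** The left side of (10) is $(0,\max\{t,0\},0)$ plus a bounded remainder that vanishes for $t<0$ and is constant for $t\ge\pi$. For a free motion, $m_j$ is affine in $j\ge1$. Taking second differences shows that any solution $x'$ of (2) with input $a$ satisfies
$$|\nabla^2m_j[x']|\le\int H_j|a_2|\,dt+\frac{c_0}P\int_{t_{j-3}}^{t_j}|a|\,dt+c\|x'(0)\|\mathbf 1_{\{j\le2\}} . \tag{15}$$
Here $c_0$ is an absolute constant, and $H_j$ is the hat function of height one supported on $[t_{j-2},t_j]$. Note that $\sum_jH_j\le1$. Fix $P$ as in Section 5 with $3c_0/P\le\epsilon$.

By (11), $\eta_j=m_j[y-x^v]$. Define $g_j:=m_j[x-x^v-x^*]$. Then
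$$|\eta_j-g_j|=|m_j[d+x^*]|\le E/(3P)=\delta .$$
The signal $x-x^v$ solves (2) with input $f$. So (15) and Assumption 1 give a bound $|\nabla^2\eta_j|\le W_1$ that is valid in all scenarios, and Lemma 2 applies. The signal $x-x^v-x^*$ solves (2) with input $-v^*$, so (15) also bounds $\nabla^2g_j$.

**Step 2.** Put $\lambda_j:=(\hat\xi_j+\zeta_j)/K$ and $\lambda_0:=0$. Substitute (5) into (9) and apply the minimax theorem. It follows that $\lambda_j$ maximizes
$$\varpi(\lambda)|u_j|-\frac1{2K}\|K\lambda-\hat\xi_j\|^2$$
over $\Lambda$, and that
$$N(u_j,\zeta_j)=\varpi(\lambda_j)|u_j|-\lambda_j^\top\zeta_j. \tag{16}$$

Let $B_j:=\|\hat\xi_j-K\lambda_{j-1}\|$. By (3) and (11), this difference comes only from measurement errors, from $f$ over one period, and, for $j=1$, from $x(0)$. Hence $B_j\le c$. Let $L_\varpi$ be a Lipschitz constant of $\varpi$. Comparing the objective at $\lambda_j$ and at $\lambda_{j-1}$ gives
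$$\|\zeta_j\|^2\le B_j^2+2L_\varpi|u_j|\big(\|\zeta_j\|+B_j\big).$$
Thus $\|\zeta_j\|\le B_j+2L_\varpi|u_j|\le c$, by Lemma 2(a). Lemma 1(b) now gives $|v(t)|\le c$.

**Step 3.** Since $\lambda_j\in\Lambda$ and the thrust is bounded, $\|\xi(t)\|\le C$. We have $\dot p_2=-3\sigma-2(p_1-2\sigma)$, with $|p_1-2\sigma|\le\|\xi\|$ and $|\dot\sigma|\le c$. It follows that $|\nabla m_j[x]-\sigma(t_j)|\le C$.

Because $|m_j[x]-z_j|\le\delta$ and $|\nabla z_j|\le c$, we obtain $|\sigma(t)|\le C$. Hence $p_1$, $p_3$, and $\dot p_2$ are bounded by $C$. Lemma 2(a) then yields
$$\|p(t)\|\le3P\sup_j|z_j|+C\le\frac E\kappa\ln\frac1\beta+R_0 ,$$
where $R_0$ does not depend on $\beta$. For $R\ge R_0$, choose $\beta=e^{-\kappa(R-R_0)/E}$. The controller is then $R$-safe.

**Step 4.** Fix $n\ge1$, and write $J=J_{t_n}(v)$ and $J^*=J_{t_n}(v^*)$. All sums below run over $1\le j<n$. By (11) and (16),
$$\frac J{1+\epsilon}\le\sum\varpi(\lambda_j)|\nabla w_j|-\sum\lambda_j^\top\zeta_j+(1+\epsilon)\sum|\nabla(\nu-w)_j| . \tag{17}$$
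We bound these three terms in reverse order.

Lemma 2(c) and (15) give $\sum|\nabla w_j|\le(1+\epsilon)J^*+c$. By Lemma 2(b),
$$(1+\epsilon)\sum|\nabla(\nu-w)_j|\le2\gamma(1+\epsilon)^2J^*+c\beta n+c. \tag{18}$$

Let $\theta:=\xi-\xi^*$, where $\xi^*$ is the oscillation coordinate of the plan, and let $\bar\lambda:=\Pi_\Lambda(\theta/K)$. Then $\dot\theta=G(v-v^*)$. Definition 1 bounds $\xi^*$. Together with Step 2, this gives
$$\|\theta(t)/K-\lambda_j\|\le c/K,\qquad\|\bar\lambda(t)-\lambda_j\|\le c/K\qquad\big(t\in[t_{j-2},t_{j+1}],\ t\ge0\big). \tag{19}$$
Using (11), (19), and $\theta^\top Gv=\frac{d}{dt}\frac12\|\theta\|^2+\theta^\top Gv^*$, we find
$$-\sum\lambda_j^\top\zeta_j\le-\int_0^{t_n}\bar\lambda^\top Gv^*\,dt+\frac cK(J+J^*)+c. \tag{20}$$

For the first term of (17), set $\varpi_j:=\varpi(\bar\lambda(t_j))\ge0$. The variation of this sequence is at most $2L_\varpi(J+J^*)/K$. Each set $\{j:\varpi_j>s\}$ is a union of intervals. The integral over $s>0$ of their number is at most $\varpi_1$ plus that variation. Applying Lemma 2(c) on each interval and integrating over $s$ gives
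$$\sum\varpi_j|\nabla w_j|\le\sum\varpi_j|\nabla^2g_j|+\frac cK(J+J^*)+c .$$
By (19), we may replace $\varpi_j$ by $\varpi(\lambda_j)$, or by $\varpi(\bar\lambda(t))$ on the support of $H_j$, with error at most $c/K$. Then (15) gives
$$\sum\varpi(\lambda_j)|\nabla w_j|\le\int_0^{t_n}\varpi(\bar\lambda)|v_2^*|\,dt+\epsilon(1+\epsilon)J^*+\frac cK(J+J^*)+c. \tag{21}$$

By (5) and Lemma 1(a), the integrands in (20) and (21) satisfy
$$\varpi(\bar\lambda)|v_2^*|-\bar\lambda^\top Gv^*\le N(v_2^*,Gv^*)\le(1+\epsilon)|v^*| .$$
So the plan's fuel is counted only once for drift and oscillation together. Substituting (18), (20), and (21) into (17) yields
$$J\le(1+\epsilon)^3(1+2\gamma)J^*+\frac cK(J+J^*)+c\beta n+c .$$
For $K$ large enough, this gives $J\le\rho J^*+C\beta n+C$. Since the thrust is bounded, an incomplete final period adds only a constant. This proves (12). ∎

### B.2 Proof of Lemma 3

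Set
$$\rho_1:=\frac{e^\kappa-1}\kappa,\qquad b:=\frac{2E'}{\kappa-1+e^{-\kappa}},\qquad q_1:=\frac\alpha2,\qquad q_0:=q_1\exp\Big(-\frac{\kappa(Q+\rho_1b+1)}{2E'}\Big).$$
Direct calculation gives
$$(1-\rho_1e^{-\kappa})\,b=2E'/\kappa. \tag{22}$$

We build $\eta$ by alternating *coasts*, on which it is affine, with *pushes*. The first coast has $\eta=0$. Each initial segment extends to a gentle function, so causality lets us choose the next segment using the past of $h$. The function $g$ is defined afterwards.

**A push.** A push starts at an instant when $|\dot h-\dot\eta|\le\epsilon q_0$. Shift time, subtract the current affine function, and reverse signs if needed. We may then assume that the push starts at $t=0$, with $\eta(0)=0$, incoming slope zero, and $h(0)\le0$. Define
$$q(t):=\frac{q_0}{1-q_0t/b},\qquad\eta(t):=b\ln\frac{q(t)}{q_0},\qquad w(t):=\max\{q_0,\ e^{-\kappa}q(t)\}.$$
Then $\dot\eta=q$. End the push at the first time $t'$ with $\dot h(t')\ge\rho_1w(t')$.

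This happens no later than the time when $q$ reaches $q_1$. Otherwise $\dot h\le\rho_1(e^{-\kappa}q+q_0)$ up to that time, which is less than $b/q_0$. By (22), we would then have
$$\eta-h\ge(1-\rho_1e^{-\kappa})\,b\ln\frac{q_1}{q_0}-\rho_1b=Q+1,$$
a contradiction. For the $n$th push, write $w_n:=w(t')\in[q_0,q_1]$. The next coast has slope $w_n$ in the normalized coordinates.

**The schedule.** Let $L:=\max\{2,\ 4E'/(\epsilon q_0)\}$, $S_1:=L$, and $S_{n+1}:=S_n+(1+\epsilon)w_n/\mu'$. Start push $n$ at the first time $t\ge S_n$ with $|\dot h-\dot\eta|\le\epsilon q_0$. Since $|h-\eta|\le Q$ and $\dot h$ is continuous, the wait is at most $2Q/(\epsilon q_0)$.

The number $q_0^2$ is a constant multiple of $e^{-\kappa Q/E'}$. For $c$ small enough, the hypothesis on $\mu'$ therefore gives
$$\frac{q_0}{\mu'}\ge\frac{2Q}{\epsilon q_0}+\frac b{q_0}+L .$$
Hence push $n$ ends by time $S_{n+1}-L$, and every coast lasts at least $L$.

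**The function $g$.** During push $n$, let $s\in[0,t']$ satisfy $q(s)=w_n$. Set $g=\eta+E'$ on $[0,s]$, and continue $g$ with slope $w_n$ until $t'$. For $t\in[s,t']$, the ratio $k:=q(t)/q(s)$ lies in $[1,e^\kappa]$, and
$$\eta(t)+E'-g(t)=b\big(\ln k-1+1/k\big)\in[0,2E'] .$$
On each coast, let $g-\eta$ interpolate linearly between its required endpoint values, starting from zero on the first coast. Its slope is at most $2E'/L\le\epsilon q_0/2$ in magnitude.

Thus $|\eta-g|\le E'$ and $|\dot\eta-\dot g|\le\alpha$. A unit interval meets at most one push, so both functions are $\alpha$-gentle.

**The variations.** Push $n$ and the coast before it add at most $w_n+\epsilon q_0\le(1+\epsilon)w_n$ to the variation of $\dot g$.

Between the starts of pushes $n$ and $n+1$, the normalized slope $\dot h$ begins at or below $\epsilon q_0$, reaches $\rho_1w_n$, and ends at or below $w_n+\epsilon q_0$. Its variation is therefore at least
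$$(2\rho_1-1-2\epsilon)w_n=(\rho^*(\kappa)-2\epsilon)w_n .$$
The increments $S_{n+1}-S_n=(1+\epsilon)w_n/\mu'$ are bounded above and bounded away from zero. Summing over $n$ gives both conclusions. ∎

### B.3 Proof of Theorem 2

Choose $\kappa'\in(0,\kappa)$ with $\rho^*(\kappa')>\rho$. Then choose $\epsilon\in(0,1)$ so small that
$$\frac{\kappa'(1+2\epsilon)}{1-\epsilon}<\kappa,\qquad\frac{\rho^*(\kappa')-2\epsilon}{(1+\epsilon)^3(1+2\epsilon)}\ge\rho. \tag{23}$$
We turn an $R$-safe controller into a causal map as in Lemma 3. We then turn the functions from that lemma into a scenario and a plan.

**Lifting scalar motions.** For a smooth scalar function $e$, define
$$X[e]:=\big(-\tfrac23\dot e,\ e,\ 0,\ -\tfrac23\ddot e,\ \dot e,\ 0\big),\qquad F[e]:=\big(-\tfrac23e^{(3)},\ -\tfrac13\ddot e,\ 0\big).$$
Substitution shows that $X[e]$ solves (2) with input $F[e]$.

**Kernels.** Let $P$ be a multiple of $2\pi$, and let $\psi_0$ be the symmetric triangular probability density on $[0,2P]$. Write $p_2^v$ for the along-track position in $x^v$. The second derivative of $\psi_0*p_2^v$ is the convolution of $v$ with
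$$P^{-2}\big(\Gamma(t)-2\Gamma(t-P)+\Gamma(t-2P)\big).$$
By (4), this kernel is supported on $[0,2P]$, where it equals $(0,-3\psi_0(t),0)+O(P^{-2})$. Fix $P$ large enough that
$$\int_0^T|(\psi_0*p_2^v)''|\,dt\le3(1+\epsilon)J_T(v).$$

Let $\chi$ be a smooth probability density with compact support in $(0,\infty)$ and $\int|\dot\chi|\le\epsilon/2$. Let $\bar t$ be the mean of $\psi_0*\chi$, and put
$$\psi:=(1+\epsilon)\psi_0-\epsilon\,\psi_0(\cdot-\bar t/\epsilon).$$
Then $\int|\psi|\le1+2\epsilon$. The kernel $\psi*\chi$ has compact support, mass one, and first moment zero, so it reproduces affine functions. Consequently $|\psi*\chi*\eta-\eta|=O(\alpha)$ uniformly over $\alpha$-gentle $\eta$.

**The causal map.** For $\alpha$-gentle $\eta$, write $\tilde\eta:=\chi*\eta$. Its second and third derivatives are $O(\alpha)$. Hence $x(0)=0$, $d=0$, $f=F[\tilde\eta]$ is a scenario when $\alpha$ is small. Let $v$ be the thrust of the controller in this scenario, and set $h:=-\psi*p_2^v$. The map $\eta\mapsto h$ is causal, and $h$ is $C^1$.

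Safety gives $|\tilde\eta+p_2^v|\le R$. Therefore, for small $\alpha$,
$$|h-\eta|\le Q:=(1+2\epsilon)R+1,\qquad\operatorname{Var}_T\dot h\le3(1+\epsilon)(1+2\epsilon)J_T(v). \tag{24}$$

**The scenario and the plan.** Apply Lemma 3 with $\kappa'$, $E'=(1-\epsilon)E$, and $\mu'=3\mu/(1+\epsilon)$. All smallness conditions on $\alpha$ in this proof are independent of $R$ and $\mu$. By the first inequality in (23), the condition on $\mu'$ holds whenever $R$ is large and $\mu\le e^{-\kappa R/E}$.

For the resulting $\eta$ and $g$, put $\tilde g:=\chi*g$ and $e:=\tilde\eta-\tilde g$. Define $x(0)=0$ and
$$d:=\frac DE X[e],\qquad f:=F[\tilde\eta]-\frac DEF[e],\qquad x^*:=\frac rEX[e],\qquad v^*:=-F[\tilde g].$$
The position part of $X[e]$ has norm at most $E'+\frac23\alpha$, which is at most $E$ for small $\alpha$. Its velocity part, its derivative, and $f$ are all $O(\alpha)$. Also $f+v^*=(r/E)F[e]$. For small $\alpha$, these signals therefore form a scenario and a plan. The plan satisfies
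$$J_T(v^*)\le\Big(\frac13+\frac23\int|\dot\chi|\Big)\operatorname{Var}_T\dot g\le\frac{1+\epsilon}3\operatorname{Var}_T\dot g ,$$
so $\bar J(v^*)\le\mu$.

In this scenario $y-x^v=X[\tilde\eta]$, exactly as in the scenario used to define $h$. The controller thus applies the same thrust in both. Lemma 3, (24), and (23) give
$$\bar J(v)\ge\frac{\rho^*(\kappa')-2\epsilon}{(1+\epsilon)^3(1+2\epsilon)}\,\mu\ge\rho\mu .$$
Since the $R$-safe controller was arbitrary, $\mathcal V(R,\mu)\ge\rho\mu$. ∎
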